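# Optimal vertex labellings and sharp transferability rates for GNNs on sparse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a graph neural network on a sparse graph be reproduced on an $n$-vertex discretization, if we may choose how the vertices are laid out on the unit interval? The graphop bounds of Le and Jegelka (2023) take the layout as given and assume that it is regular. We optimize over it. We show that every graph or graphing of maximum degree $d\ge3$ has a single labelling under which all networks of receptive radius $r$ transfer at rate $n^{-1/(d-1)^r+o(1)}$. The exponent is optimal for every $d$ and $r$: on random regular graphs and their limits, no labelling and no partition into $n$ blocks improves it. For the Bernoulli graphing of a finitely generated group with exponential growth rate $\omega$, the optimal exponent is exactly $\omega^{-r}$.

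## 1 Introduction

A graph neural network (GNN) can be evaluated on graphs of any size, so one may hope to replace a large graph by a small one without changing the output much. For dense graphs, graphons make this precise (Ruiz et al., 2020). Le and Jegelka (2023) extended the approach to sparse graphs through the graphops of Backhausz and Szegedy (2022). They place the vertices on $[0,1]$, average the adjacency operator over $n$ equal intervals, and test the resulting network on Lipschitz signals. If the operator preserves step functions or Lipschitz functions, their bound is $O(n^{-1/2})$ at every depth.

A graph does not come with a position in $[0,1]$ for each vertex. The discretization, the test signals and the regularity assumptions all depend on this *labelling*, which Le and Jegelka construct by hand for paths, grids and hypercubes. We therefore ask: **does every bounded-degree graph have a good labelling, and what rate does the best one achieve?**

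The difficulty is a circularity. For averaging to be accurate, vertices with close labels must have neighbours with close labels. Sorting the vertices by the labels of their neighbours does not achieve this, because it changes those labels. The first $m$ digits of a label must predict the leading digits of all adjacent labels, at every scale $m$. We show that they can always predict about $m/(d-1)$ digits of each, and in general no more.

**Contributions.**

1. We construct a labelling of any bounded-degree graph or graphing that gives polynomial approximation and transferability rates for all networks at once, with no regularity assumption (Theorem 1).
2. We prove that the exponent $(d-1)^{-r}$ is optimal on random regular graphs (Theorem 2). The number of blocks needed for a small error is thus doubly exponential in the depth. We also give bounds in the profile metric $d_M$ (Corollary 2).
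3. We determine the optimal exponent for the Bernoulli graphing of every infinite finitely generated group (Theorem 3). This characterizes subexponential growth by transferability.

### 1.1 Related work

Le and Jegelka (2023) is the nearest earlier work, and we use its discretization and signal class. Where its assumptions hold, they give better rates than our general bound. We show that they fail under every labelling of a limit of random regular graphs. More recently, Amran et al. (2026) proved compactness and continuity results for message passing on graphops, and Sclosa and Tanzi (2026) developed action limits of nonlinear operators. Le and Weber (2026) study the transfer of optimization values between bounded-degree graphs. To our knowledge, neither the choice of labelling nor the resulting optimal rate has been studied.

Our lower bounds use a known entropy method. Lemma 5 is a version, for a growing number of colours, of the star–edge and edge–vertex inequalities of Backhausz and Szegedy (2018), whose counting argument goes back to Bollobás (1981). The factor $(d-1)^r$ appears in the inequalities of Backhausz, Gerencsér and Harangi (2019) for factors of i.i.d. processes. Entropy growth was used to obstruct Lipschitz models of group actions by Katok and Thouvenot (1997). Separation of multisets by random test functions was studied by Davidson and Dym (2025).

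Two ingredients of our construction also have precedents. Processes in which each vertex reads an initial segment of every random seed are the extremal examples of Csóka, Harangi and Virág (2020). Imitating independent seeds inside a given measure-preserving system is in the spirit of Abért and Weiss (2013).

## 2 Background

**Notation.** Logarithms and the Shannon entropy $H$ are in base 2, and $[n]=\{1,\dots,n\}$. We write $\mathcal L$ for the set of 1-Lipschitz functions $[0,1]\to[-1,1]$, and $B_r(x)$ for the set of vertices within graph distance $r$ of $x$. A *colouring* is a measurable map to a finite set. Null sets are ignored.

**Graphs and graphings.** A *graph* is either a simple graph on $N$ vertices with the uniform measure $\mu$, or a *graphing*. The latter is a simple bounded-degree Borel graph on a nonatomic standard probability space $(X,\mu)$ for which the adjacency operator
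$$Af(x)=\sum_{y\sim x}f(y)$$
is self-adjoint. If degrees are at most $d$, then $A$ has norm at most $d$ on every $L^p$.

We use one property of local-global limits (Hatami et al., 2014). The neighbourhood statistics of any colouring of the limit graphing are limits of those of colourings of the finite graphs.

**Generators and types.** A Borel graph with degrees at most $k$ has a proper Borel $(k+1)$-colouring (Kechris et al., 1999). Applied to the line graph, this gives a set $S$ of at most $2d-1$ measure-preserving involutions such that the neighbours of $x$ are the points $\sigma x\ne x$, $\sigma\in S$.

The same rule defines the *Schreier graphing* of a measure-preserving action of a group $\Gamma$ with finite symmetric generating set $S$. We write $\Gamma_k$ for the ball of radius $k$ in $\Gamma$, and $\omega=\lim_k|\Gamma_k|^{1/k}$ for its growth rate.

In both cases, let $W_R$ be the set of words in $S$ of length at most $R$. The *$R$-type* of $x$ records which pairs $\gamma,\gamma'\in W_R$ satisfy $\gamma x=\gamma'x$. Vertices of $B_R(x)$ are named by the words leading to them.

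**Networks.** A *network* $\Phi(A,f)$ is a finite circuit with input signal $f$. Each gate either applies $A$ to a signal or applies a fixed Lipschitz map $\mathbb R^j\to\mathbb R$ pointwise to $j$ signals. The network has *radius* $r$ if every path through the circuit applies $A$ at most $r$ times. A graphop neural network with $L$ layers and filters of degree $K-1$ has radius $L(K-1)$.

Our lower bounds use
$$\Psi_r(A,f)=(I+A)^rf.$$
They involve only nonnegative signals, so they also hold with a ReLU after each layer.

**Profiles.** The Lipschitz $k$-profile $\mathcal S_k(T)$ of an operator $T$ is the set of joint laws of $(f_1,\dots,f_k,Tf_1,\dots,Tf_k)$, where the $f_i$ are 1-Lipschitz with values in $[-1,1]$. Following Le and Jegelka, we set
$$d_M(T,T')=\sum_{k\ge1}2^{-k}d_H(\mathcal S_k(T),\mathcal S_k(T')),$$
where $d_H$ is the Hausdorff distance induced by the Lévy–Prokhorov metric.

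## 3 Labellings and discretizations

### 3.1 From labelled graphs to finite GNNs

A *labelling* of a graphing is a measure-space isomorphism onto $[0,1]$. A labelling of a finite graph is a bijection onto $[N]/N$. We identify vertices with their labels, and for finite graphs we always take $n\le N$.

For a finite measurable partition $P$ of the vertices, let $E_P$ average over its cells. The *discretization* $A_P=E_PA$ acts on functions that are constant on cells. For the partition $U_n$ into the intervals $((i-1)/n,i/n]$, this is the operator $A_n$ of Le and Jegelka. We measure the error by
$$\operatorname{err}_p(\Phi,P)=\sup_{f\in\mathcal L}\big\|\Phi(A,f)-\Phi(A_P,E_Pf)\big\|_p .$$
To define profiles for a partition of $[0,1]$ into intervals, we place each cell at its midpoint and weight it by its length.

### 3.2 Labels that predict neighbouring labels

**Lemma 1 (Labelling lemma).** *Suppose that either*

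*(a) $G$ is a graph with degrees at most $d$, where $d\geq 3$, and $\lambda=d-1$; or*

*(b) $G$ is a Schreier graphing of $(\Gamma,S)$, and $\lambda>\omega$.*

*Then $G$ has a labelling, and partitions $P_n$ into at most $n$ intervals, with the following property. For every $r\ge1$ and all large $n$, any two vertices $x,x'$ in the same cell of $P_n$ have the same $r$-type and satisfy*
$$|\gamma x-\gamma x'|\le n^{-1/\lambda^r+o(1)}\qquad\text{for all }\gamma\in W_r .$$
*The threshold for $n$ and the $o(1)$ term depend only on $r,d$ in case (a), and on $r,\Gamma,S,\lambda$ in case (b).*

The proof is in Appendix A. Each vertex holds a stream of random bits. A vertex builds its label by reading the streams of other vertices, at a speed that drops by a factor of about $\lambda$ per step of distance. It therefore knows the first $1/\lambda$ fraction of what each neighbour has read. Counting vertices once per non-backtracking walk makes all labels grow at exactly the same speed, whatever the degrees and short cycles of the graph.

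## 4 Main result: Optimal approximation and transferability

### 4.1 Results for bounded-degree graphs

Throughout this subsection, $d\ge3$, $r\ge1$ and $\kappa=(d-1)^r$.

**Theorem 1 (Approximation).** *Every graph with degrees at most $d$ has a labelling, and partitions $P_n$ into at most $n$ intervals, such that for every $r$ and every network $\Phi$ of radius $r$,*
$$\operatorname{err}_\kappa(\Phi,U_n)\le n^{-1/\kappa+o(1)},\qquad \operatorname{err}_\infty(\Phi,P_n)\le n^{-1/\kappa+o(1)} .$$
*The $o(1)$ terms tend to zero as $n\to\infty$ and depend only on $d$ and $\Phi$.*

Since $\kappa\ge2$, the triangle inequality compares two resolutions in $L^2$.

**Corollary 1 (Transferability).** *Under this labelling, for $m\ge n$ and $f\in\mathcal L$,*
$$\|\Phi(A_m,E_{U_m}f)-\Phi(A_n,E_{U_n}f)\|_2\le n^{-1/\kappa+o(1)}.$$

The exponent cannot be improved, even in $L^1$ and even if the cells need not be intervals.

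**Theorem 2 (Optimality).** *There are $c,C>0$, depending only on $d$ and $r$, such that the following holds. Let $G_N$ be a uniformly random $d$-regular graph on $N$ vertices. With probability $1-O(2^{-N})$, every labelling of $G_N$ and every partition $P$ into $n\le N/(\log N)^C$ cells satisfy*
$$\operatorname{err}_1(\Psi_r,P)\ge c\,n^{-1/\kappa}.$$
*Almost surely, the same bound holds, for all $n$, on every local-global limit of a subsequence of $(G_N)$.*

The proof uses only that the output of the small model is constant on cells. Retraining that model or changing its edge weights therefore does not help.

**Corollary 2 (Profile metric).** *For a graphing labelled as in Theorem 1 and a network $\Phi$ of radius $r$,*
$$d_M\big(\Phi(A,\cdot),\Phi(A_{P_n},\cdot)\big)\le n^{-1/\kappa+o(1)},\qquad d_M\big(\Phi(A,\cdot),\Phi(A_n,\cdot)\big)\le n^{-1/(\kappa+1)+o(1)}.$$
*For the limits in Theorem 2, every labelling and every operator $T$ on an $n$-point probability space satisfy*
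$$d_M(\Psi_r(A,\cdot),T)\ge n^{-1/\kappa-o(1)}.$$

**Proof sketch.** By Lemma 1, every hidden signal is nearly constant on the cells of $P_n$. Few cells of $U_n$ straddle a boundary of a coarse partition $P_m$, and summing over scales gives Theorem 1. Conversely, an error of $\varepsilon$ forces the cell of a vertex to determine the labels in its $r$-ball to precision $\varepsilon$, up to boundedly many bits. On a random regular graph those labels carry at least $\kappa\log(1/\varepsilon)-O(1)$ bits, while a cell carries at most $\log n$. Appendix B has the complete proofs.

### 4.2 Results for group actions

For a graphing $G$, let $\alpha_r(G)$ be the supremum of those $\alpha$ for which some labelling gives $\operatorname{err}_1(\Phi,U_n)=O(n^{-\alpha})$ for every network of radius $r$. This is an isomorphism invariant.

For a colouring $\zeta$ and a finite nonempty $F\subset\Gamma$, put $h(\zeta,F)=H\big((\zeta(\gamma x))_{\gamma\in F}\big)$, where $x\sim\mu$. Bowen's *naive entropy* of the action is $\sup_\zeta\inf_F h(\zeta,F)/|F|$ (see Burton, 2017). It is infinite for the Bernoulli shift on $[0,1]^\Gamma$, as one sees by rounding a single coordinate.

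**Theorem 3 (Growth determines the exponent).** *Let $\Gamma$ be an infinite group with finite symmetric generating set $S$ and growth rate $\omega$. Every Schreier graphing $G$ of $(\Gamma,S)$ satisfies $\alpha_r(G)\ge\omega^{-r}$. If the action has infinite naive entropy, then*
$$\alpha_r(G)=\omega^{-r}\qquad\text{for all }r\ge1 .$$

Thus all Schreier graphings of a group of subexponential growth have exponent $1$ at every depth. For every other group, the exponent of the Bernoulli graphing decays exponentially with depth.

### 4.3 Assumptions

Assumption 3.A of Le and Jegelka says that $A$ preserves the step functions of $U_n$. Their Assumption 3.B says that $A$ maps Lipschitz signals to uniformly Lipschitz signals. Either one gives $\operatorname{err}_1(\Psi_1,U_n)=O(1/n)$ at the resolutions where it holds. By Theorem 2, no labelling of a limit of random regular graphs satisfies either assumption at arbitrarily large resolutions. By Corollary 2, the rate $O(n^{-1/2})$ in $d_M$ itself fails on these limits as soon as $(d-1)^r>2$.

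Expansion alone does not decide the rate. The inverse limit of a tower of 2-lifts preserves step functions at the resolutions of the tower, so its error there is $O(1/n)$. Such a tower can consist of bipartite Ramanujan graphs (Marcus et al., 2015). In the other direction, the lamplighter group is amenable but has $\omega>1$, so its Bernoulli graphing transfers slowly.

### 4.4 Deviations and justifications

We state the main theorems in $L^p$, which compares outputs vertex by vertex. In $d_M$, our exponent is sharp for intervals of unequal lengths. For equal intervals, we show only that the optimal worst-case exponent in $d_M$ lies between $1/(\kappa+1)$ and $1/\kappa$. We make no claim about profiles of arbitrary measurable signals.

As in Le and Jegelka (2023), signals are Lipschitz in the label, so the signal class depends on the labelling. A prescribed finite-valued node feature $\chi$ can be included at no cost in the exponent. Append the values of $\chi$ on $B_R(x)$ to the $R$-type. The proof of Theorem 1 then applies unchanged to all signals $x\mapsto f_{\chi(x)}(x)$ with each $f_i\in\mathcal L$.

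## 5 Discussion and future directions

Bounded degree suffices for polynomial transferability once the vertices are suitably labelled, and in the worst case each round of message passing divides the exponent by $d-1$. It would be interesting to find an entropy formula for $\alpha_r(G)$ valid for all graphings, and to decide whether $\alpha_r=\alpha_1^r$ always holds. The gap in $d_M$ for equal intervals also remains open.

## Appendix A. Omitted proofs from Section 3

### A.1 Locally independent bits

A graphing need not carry independent random seeds. The following substitute always exists.

**Lemma 2.** *Every graphing has Borel functions $b_1,b_2,\ldots:X\to\{0,1\}$ with the following property. For every $R\ge1$, conditionally on the $R$-type of $x\sim\mu$, the bits $b_j(y)$ with $j\ge R$ and $y\in B_R(x)$ are independent and uniform.*

*Proof.* Suppose $b_1,\dots,b_{j-1}$ are defined. Using a Borel colouring of a power of the graph, split $X$ into finitely many classes $X_1,X_2,\dots$ so that distinct points of a class are at distance more than $2j$. We define $b_j$ one class at a time.

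At step $i$, let $\mathcal C_i$ be the finite partition of $X$ that records the $j$-type of $x$ and, for each $\gamma\in W_j$, the class of $\gamma x$ and all bits defined so far at $\gamma x$. Cut $X_i$ into the atoms generated by the sets $\gamma Q$, for $\gamma\in W_j$ and $Q\in\mathcal C_i$. Split each atom into two parts of equal measure, and set $b_j=0$ on one and $b_j=1$ on the other.

Fix $Q\in\mathcal C_i$. Either $B_j(x)$ misses $X_i$ for all $x\in Q$, or there is a word $\gamma\in W_j$ with $B_j(x)\cap X_i=\{\gamma x\}$ for all $x\in Q$. In the second case $\gamma Q$ is a union of atoms. Since $\gamma$ preserves $\mu$, the new bit $b_j(\gamma x)$ is uniform given $x\in Q$.

By induction on $i$, the values of $b_j$ on $B_j(x)$ are independent and uniform given $\mathcal C_1$. For $j\ge R$, the partition $\mathcal C_1$ determines the $R$-type and all earlier bits on $B_R(x)$. The lemma follows by induction on $j$. ∎

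### A.2 Proof of Lemma 1

Let $v_\tau$ be the size of the ball of radius $\lfloor\tau\rfloor$ in the $d$-regular tree in case (a), and in $\Gamma$ in case (b). Then $|B_\tau(x)|\le v_\tau=2^{O(\tau)}$. An $R$-type is specified by numbering $B_R(x)$, starting from $x$, and tabulating the action of $S$ on $B_{R-1}(x)$. Hence there are at most $2^{O(Rv_R)}$ such types.

**Step 1: how many bits to read.** For real $\tau\ge0$, we define integers $w_\tau(x,y)\ge0$ with three properties.

- **(W1)** They are nondecreasing in $\tau$, vanish for $y\notin B_\tau(x)$, and are determined by the $\lfloor\tau\rfloor$-type of $x$.
- **(W2)** The total $M(\tau)=\sum_yw_\tau(x,y)$ does not depend on $x$.
- **(W3)** If $x'\sim x$ and $\tau\ge1$, then $w_{\tau-1}(x',y)\le w_\tau(x,y)$.

In case (a), attach $d-\deg(z)$ formal loops to each vertex $z$, each contributing one to its degree. Call a walk *non-backtracking* if it never uses the same edge or loop twice in a row. Exactly $d\lambda^{k-1}$ such walks of length $k\ge1$ start at each vertex. Put $\psi(u)=u\lambda^u$ for $u\ge0$ and $\psi(u)=0$ otherwise, and let
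$$w_\tau(x,y)=\sum_{\pi}\lfloor\psi(\tau-|\pi|)\rfloor ,$$
where $\pi$ runs over the non-backtracking walks from $x$ to $y$ and $|\pi|$ is the length.

Properties (W1) and (W2) are immediate. For (W3), take a walk from $x'$. Delete its first step if that step leads to $x$, and otherwise prepend the edge $xx'$. This is an injection into the non-backtracking walks from $x$. It preserves the endpoint and increases the length by at most one, which proves (W3). Summing over lengths gives
$$M(\tau)=\bar M(\tau)+O(\tau\lambda^\tau),\qquad \bar M(\tau):=\frac d{2\lambda}\tau^2\lambda^\tau .$$

In case (b), put $\psi(u)=\lambda^u$ for $u\ge0$ and $\psi(u)=0$ otherwise, and let
$$w_\tau(x,y)=\sum_{\gamma\in\Gamma:\ \gamma x=y}\lfloor\psi(\tau-|\gamma|)\rfloor .$$
Again (W1) and (W2) are immediate. For $x'=\sigma x$, the injection $\gamma\mapsto\gamma\sigma$ proves (W3). Here we set $\bar M(\tau)=\lambda^\tau\sum_{\gamma\in\Gamma}\lambda^{-|\gamma|}$, which is finite because $\lambda>\omega$.

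In both cases $\bar M$ is continuous and increasing, and as $\tau\to\infty$,
$$M(\tau)\sim\bar M(\tau),\qquad \tau v_\tau=o(\bar M(\tau)),\qquad \bar M(\tau-r)/\bar M(\tau)\to\lambda^{-r}.\tag{1}$$

**Step 2: views.** For a graphing, take the bits $b_j$ from Lemma 2 and fix a Borel injection $c:X\to\{0,1\}^{\mathbb N}$. For a finite graph, choose all bits $b_j(y)$ independently and uniformly at random, and let $c$ be constant.

The *view* $V_\tau(x)$ consists of the $\lfloor\tau\rfloor$-type of $x$ together with, for each $y\in B_\tau(x)$,

- the bits $b_j(y)$ with $j\le w_\tau(x,y)$, and
- the first $\lfloor\tau\rfloor-\operatorname{dist}(x,y)$ bits of $c(y)$.

By (W1), the partitions by views become finer as $\tau$ grows. They change only when $\lfloor\tau\rfloor$ or $M(\tau)$ jumps. By (W1) and (W3), $V_\tau(x)$ determines $V_{\tau-1}(\sigma x)$ for each $\sigma\in S$. Iterating, for $\tau\ge r$,
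$$V_\tau(x)=V_\tau(x')\ \Longrightarrow\ V_{\tau-r}(\gamma x)=V_{\tau-r}(\gamma x')\quad\text{for all }\gamma\in W_r.\tag{2}$$

For $\tau\ge1$ there are at most $2^{M(\tau)+O(\tau v_\tau)}$ possible views. By (1), for large $n$ we can choose nondecreasing times $\tau_n$ such that there are at most $n$ possible views at each time $\tau\le\tau_n$, and
$$\bar M(\tau_n)=(1-o(1))\log n.\tag{3}$$
Let $P_n$ be the partition by $V_{\tau_n}$. For the remaining small $n$, let $P_n$ be trivial.

**Step 3: every view is rare.** Let $\delta_\tau$ be the largest measure of a set of vertices sharing a view at time $\tau$. We claim that
$$\delta_\tau\le2^{-(1-o(1))\bar M(\tau)},\tag{4}$$
where for finite graphs we require $\tau\le\tau_N-1$ and a suitable choice of the bits.

For a graphing, a view prescribes at least $M(\tau)-\tau v_\tau$ distinct bits $b_j(y)$ with $j\ge\lfloor\tau\rfloor$. Lemma 2 gives $\delta_\tau\le2^{-M(\tau)+\tau v_\tau}$, and (4) follows from (1).

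For a finite graph, we may assume that $N$ is large, since $N\ge n$. Split the vertices greedily into at most $v_{2\tau}$ classes, within each of which the balls $B_\tau(x)$ are disjoint. Fix a class and a possible view. The number of vertices in the class with that view is a sum of independent indicators, with mean at most $a=N2^{-M(\tau)}$. Since $\lambda\ge2$ and $\tau\le\tau_N-1$, equations (1) and (3) give $a\ge N^{1/2-o(1)}$.

By the Chernoff bound, the count exceeds $6a$ with probability at most $2^{-6a}$. There are $O(\log N)$ jump times, at most $N$ nonempty classes, and at most $N$ views. A union bound therefore gives a choice of bits with $\delta_\tau\le6v_{2\tau}2^{-M(\tau)}$ for all $\tau\le\tau_N-1$. This proves (4).

**Step 4: the labelling.** For a finite graph, order the vertices so that every cell of each of the nested partitions is consecutive.

For a graphing, give each cell an interval whose length is its measure, so that the intervals of its subcells tile that interval. By (4), the closed intervals assigned to the cells containing $x$ shrink to a point $\varphi(x)$. Every cell is mapped into its own closed interval and $\delta_\tau\to0$, so the Borel map $\varphi$ sends $\mu$ to Lebesgue measure. Outside the null set mapped to endpoints, each cell is exactly the preimage of its interval. Views separate points because they eventually reveal every bit of $c(x)$. So $\varphi$ is injective outside a null set, and hence is an isomorphism.

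In either case $P_n$ consists of intervals, and two vertices sharing a view at time $\tau$ have labels within $\delta_\tau$ of each other. Let $x,x'$ lie in one cell of $P_n$, with $\tau_n\ge r$. They have the same $r$-type, and (1)–(4) give
$$|\gamma x-\gamma x'|\le\delta_{\tau_n-r}\le n^{-1/\lambda^r+o(1)}\qquad(\gamma\in W_r).\qquad∎$$

## Appendix B. Omitted proofs from Section 4

### B.1 Proof of Theorem 1

We prove both bounds in either case of Lemma 1, with $\kappa=\lambda^r$. Constants may depend on $\Phi$ and the degree bound.

Let $f\in\mathcal L$, and let $g$ be any signal computed in the circuit $\Phi(A,f)$. By induction over the gates, $g$ is uniformly bounded. Moreover, for each fixed $r$-type of $x$, the value $g(x)$ is a uniformly Lipschitz function of $(f(\gamma x))_{\gamma\in W_r}$. By Lemma 1, the oscillation of $g$ on each cell of $P_n$ is at most some $\varepsilon_n=n^{-1/\kappa+o(1)}$. In particular,
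$$\|g-E_{P_n}g\|_\infty\le\varepsilon_n.\tag{5}$$

For a cell $Q$ of $U_n$, let $j(Q)$ be the largest integer $j\le\log n$ such that $Q$ lies in one cell of $P_{2^j}$. It exists because $P_1$ is trivial. At most $2^{j+1}$ cells have $j(Q)=j$. Indeed, either $2^{j+1}>n$, or each such cell straddles one of the fewer than $2^{j+1}$ boundaries of $P_{2^{j+1}}$. Each cell of $U_n$ has measure at most $2/n$, so
$$\|g-E_{U_n}g\|_\kappa^\kappa\le\frac2n\sum_{0\le j\le\log n}2^{j+1}\varepsilon_{2^j}^\kappa=\frac4n\sum_{0\le j\le\log n}2^{o(j)}=n^{-1+o(1)}.\tag{6}$$

Finally, let $g_P$ be the signal corresponding to $g$ in $\Phi(A_P,E_Pf)$. A pointwise gate increases the $L^p$ errors by at most a constant factor. At a gate applying $A$, since $E_P$ is a contraction,
$$\|Ag-A_Pg_P\|_p\le\|Ag-E_PAg\|_p+\|A\|_{p\to p}\,\|g-g_P\|_p .$$
The input $f$ and the signal $Ag$ are themselves signals of the circuit, so (5) and (6) apply to them. Induction over the gates proves both bounds. ∎

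### B.2 Small error forces small conditional entropy

Fix a labelled graph with degrees at most $d$, and put $D=(d+1)^r$. From now on, constants $c,C$ depend only on $d$ and $r$.

We have $\Psi_r(A,f)(x)=\int f\,d\nu_x$, where $\nu_x$ is a sum of at most $D$ unit point masses and has support exactly $B_r(x)\subset[0,1]$. Let $\Delta(x,x')\le1$ be the Hausdorff distance in $[0,1]$ between $B_r(x)$ and $B_r(x')$.

**Lemma 3 (Random signals).** *For $0<s\le1$ there is a random nonnegative $f\in\mathcal L$ with the following property. If $\nu,\nu'$ are nonzero finite sums of unit point masses in $[0,1]$ whose supports are at Hausdorff distance at least $2s$, then for all $\eta>0$,*
$$\Pr\Big(\Big|\int f\,d(\nu-\nu')\Big|\le\eta\Big)\le\frac{4\eta}s .$$

*Proof.* Let $f$ interpolate linearly the values $su_i$ at the nodes $is$, for $0\le i\le\lceil1/s\rceil$, where the $u_i$ are independent and uniform on $[0,1]$. Then $f\in\mathcal L$.

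By symmetry, assume that some atom $y$ of $\nu$ is at distance at least $2s$ from the support of $\nu'$. Take a node $is$ within $s/2$ of $y$. Its tent function is at least $1/2$ at $y$ and vanishes on the support of $\nu'$. So the integral is affine in $u_i$ with slope at least $s/2$. Conditioning on the other variables gives the bound. ∎

Given a partition $P$, sample $x\sim\mu$, and then sample $x'$ independently from the cell containing $x$. Call $P$ *$\varepsilon$-tight* if
$$\Pr(\Delta(x,x')\ge t)\le64\,\varepsilon/t\qquad\text{for all }t>0 .$$
Let $\xi_q(y)=\lceil qy\rceil$. For a colouring $\xi$, we write $\xi(B_r(x))$ for the *set* of colours in the ball.

**Lemma 4.** *Let $\varepsilon>0$, and let $P$ have $n$ cells.*

*(i) If $\operatorname{err}_1(\Psi_r,P)\le\varepsilon$, then $P$ is $\varepsilon$-tight.*

*(ii) If $P$ is $\varepsilon$-tight and $q\le1/\varepsilon$, then $H\big(\xi_q(B_r(x))\mid P\big)\le C$.*

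*(iii) If in addition the graph is finite, then for each integer $j\ge1$ the set $\xi_q(B_r(x))$ takes at most $n\,(D(2j+1))^D+64N/j$ values.*

*Proof.* (i) For each $f\in\mathcal L$, the function $\Psi_r(A,f)$ is within $\varepsilon$ in $L^1$ of a function constant on cells. Hence $\mathbb E\,|\int f\,d(\nu_x-\nu_{x'})|\le2\varepsilon$.

For $t\le1$, take $f$ from Lemma 3 with $s=t/2$. If $\Delta(x,x')\ge t$, then $|\int f\,d(\nu_x-\nu_{x'})|>s/8$ with probability at least $1/2$ over $f$. Averaging over $f$ gives $(t/32)\Pr(\Delta\ge t)\le2\varepsilon$.

(ii) Put $Y=\xi_q(B_r(x))$ and $Y'=\xi_q(B_r(x'))$. Their Hausdorff distance $J$ is an integer, and $J\le q\Delta+1$. Therefore
$$\Pr(J>j)\le64/j\qquad\text{for integers }j\ge1.\tag{7}$$
This bounds $\mathbb E\log(J+1)$ by an absolute constant. Also $H(J)\le2\,\mathbb E\log(J+1)+1$, by Gibbs' inequality and $\sum_{j\ge0}(j+1)^{-2}<2$.

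Given $Y'$, at most $(D(2j+1))^D$ nonempty sets of at most $D$ integers lie within Hausdorff distance $j$ of it. Since $Y$ and $Y'$ are independent given the cell,
$$H(Y\mid P)=H(Y\mid P,Y')\le H(J)+D\,\mathbb E\log\big(D(2J+1)\big)\le C .$$

(iii) By (7) and averaging, we can choose one representative $x'$ in each cell so that at most $64N/j$ vertices have $J>j$. The other vertices contribute at most $(D(2j+1))^D$ values per cell. ∎

### B.3 Proof of Theorem 2

**Lemma 5 (Star inequality).** *With probability $1-O(2^{-N})$, every colouring $\xi$ of $G_N$ for which $\xi(B_1(x))$ takes at most $N/\log N$ values satisfies*
$$H\big(\xi(B_1(x))\big)\ge(d-1)H(\xi(x))-C.\tag{8}$$
*Almost surely, (8) holds for all colourings of every local-global limit of a subsequence of $(G_N)$.*

*Proof.* We use the configuration model, in which each vertex has $d$ ordered half-edges and these are matched uniformly. The result is simple with probability bounded away from zero, and is then distributed as $G_N$ (Bollobás, 1980). We may take the colours in $[N]$.

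The *star* of $x$ is $(\xi(x),\xi(y_1),\dots,\xi(y_d))$, where $y_i$ is the vertex at the other end of its $i$-th half-edge. The empirical law $\pi$ of the stars has $O(N/\log N)$ atoms. Each atom and its multiplicity take $O(\log N)$ bits to specify, so there are $2^{O(N)}$ possible laws.

Fix $\pi$. Let $h_s$, $h_v$ and $h_e$ be the entropies of the star, of $\xi(x)$, and of $(\xi(x),\xi(y_i))$ with $i$ uniform in $[d]$. Subadditivity and concavity of conditional entropy give
$$h_s\le h_v+d(h_e-h_v).\tag{9}$$

There are at most $2^{Nh_s}$ assignments of stars to vertices with empirical law $\pi$. Given one, let $m_{ab}$ count the half-edges that start at colour $a$ and must lead to colour $b$. They must be matched to the half-edges counted by $m_{ba}$, so we may assume $m_{ab}=m_{ba}$. Using $m!\le m^m$ and $(m-1)!!\le m^{m/2}$, the number of compatible matchings is at most
$$\prod_{a,b}m_{ab}^{m_{ab}/2}=(dN)^{dN/2}\,2^{-dNh_e/2}.$$
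The total number of matchings is $(dN-1)!!\ge(dN/e)^{dN/2}$. By (9), the probability that some colouring realizes $\pi$ is at most
$$2^{N(h_s-dh_e/2+O(1))}\le2^{\frac N2(h_s-(d-1)h_v+O(1))}.$$
Sum over all $\pi$ with $h_s<(d-1)h_v-C$. For $C$ large, the sum is at most $2^{-N}$. Since $h_s\le H(\xi(B_1(x)))+(d+1)\log(d+1)$, this proves the finite statement.

By the Borel–Cantelli lemma, it almost surely holds for all large $N$. A colouring of a limit is approximated by colourings of $G_N$ with the same finite set of colours. These satisfy the hypothesis for large $N$, and (8) passes to the limit by continuity of entropy. ∎

Theorem 2 now follows from Lemma 4(i) and the next lemma.

**Lemma 6.** *Let $G$ be a $d$-regular graphing satisfying (8) for all colourings, or a sufficiently large finite $d$-regular graph with the property in Lemma 5. Under any labelling, an $\varepsilon$-tight partition with $n$ cells has $\varepsilon\ge c\,n^{-1/\kappa}$. In the finite case we assume $n\le N/(\log N)^{2D+2}$.*

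*Proof.* We may assume $\varepsilon\le1$. Put $q=\min(\lfloor1/\varepsilon\rfloor,N)$, with $N=\infty$ for graphings. For $0\le i\le r$, define the colouring $\chi_i(x)=\xi_q(B_i(x))$.

For $i<r$, the set $\chi_i(B_1(x))$ is a family of at most $d+1$ subsets of $\chi_{i+1}(x)$, and $\chi_{i+1}(x)\subseteq\chi_r(x)$ has at most $D$ elements. So, given either $\chi_{i+1}(x)$ or $\chi_r(x)$, there are at most $2^{(d+1)D}$ possibilities for $\chi_i(B_1(x))$.

In the finite case, Lemma 4(iii) with $j=\lceil\log^2N\rceil$ shows that $\chi_r$ takes $O(N/\log^2N)$ values. Hence in both cases (8) applies to each $\chi_i$ with $i<r$, and
$$H(\chi_{i+1})\ge H\big(\chi_i(B_1(x))\big)-(d+1)D\ge(d-1)H(\chi_i)-C .$$
Each colour of $\xi_q$ has measure at most $2/q$, so $H(\chi_0)\ge\log q-1$. Iterating and applying Lemma 4(ii),
$$\kappa\log q-C\le H(\chi_r)\le\log n+C .$$
Thus $q\le Cn^{1/\kappa}$. Since $\kappa\ge2$, this is less than $N$. So $q=\lfloor1/\varepsilon\rfloor$, and the bound follows. ∎

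### B.4 Proof of Corollary 2

**Upper bounds.** Let $P$ consist of intervals of length at most $\varepsilon$, and suppose $\operatorname{err}_p(\Phi,P)\le\varepsilon$.

The uniform measures on two disjoint intervals are at 1-Wasserstein distance equal to the distance between their midpoints. So for $f\in\mathcal L$, the discrete signal $E_Pf$ is 1-Lipschitz, and $\|f-E_Pf\|_\infty\le\varepsilon$. Conversely, a 1-Lipschitz discrete signal $g$ with values in $[-1,1]$ extends to some $f\in\mathcal L$. Both $f$ and $E_Pf$ are then uniformly within $\varepsilon$ of $g$.

The map $\Phi(A_P,\cdot)$ is Lipschitz in the supremum norm, uniformly in $P$. Hence each law in either $k$-profile can be coupled with a law in the other so that each of the $2k$ coordinates differs by at most $C_\Phi\varepsilon$ in $L^p$.

Put $t=(C_\Phi\varepsilon)^{p/(p+1)}$, reading the exponent as $1$ when $p=\infty$. By Markov's inequality, each coordinate differs by more than $t$ with probability at most $t$. The Lévy–Prokhorov distance is therefore at most $2kt$, and $d_M\le4t$. Apply this with $(P,p)=(P_n,\infty)$ and $(U_n,\kappa)$, using Theorem 1. The intervals of $P_n$ are short enough by Lemma 1 applied to the empty word.

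**Lower bound.** Fix $0<\theta<1$ and an integer $k>2D/\theta$. Take any $\eta>2^kd_M(\Psi_r(A,\cdot),T)$ and put $s=\eta^{1-\theta}$. We show that if $\eta$ is below a threshold depending only on $d,r,\theta,k$, then $s\ge c(n+1)^{-1/\kappa}$. As $\theta$ is arbitrary, this proves the claim.

Round the atoms of each $\nu_x$ down to multiples of $\eta$. There are at most $(1/\eta+2)^D$ rounded measures. Draw $f_1,\dots,f_k$ independently from Lemma 3. For small $\eta$,
$$(1/\eta+2)^{2D}\big((8D+8)\eta^\theta\big)^k<1 .$$
By a union bound, we can fix the $f_i$ so that any two rounded measures with supports at Hausdorff distance at least $2s$ differ by more than $(2D+2)\eta$ on some $f_i$. Rounding changes each integral by at most $D\eta$, so
$$\max_i\Big|\int f_i\,d(\nu_x-\nu_{x'})\Big|\le2\eta\quad\Longrightarrow\quad\Delta(x,x')<2s+2\eta\le4s.\tag{10}$$

The law of $(f_i,\Psi_r(A,f_i))_{i\le k}$ is at Lévy–Prokhorov distance less than $\eta$ from a measure with at most $n$ atoms. Outside a set of measure at most $\eta$, this vector lies within $\eta$ of an atom. Partition the vertices by a nearest atom, with one extra cell for the exceptional set.

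By (10), $\Pr(\Delta\ge t)\le\eta\le s/t$ for $4s\le t\le1$. For smaller $t$ the tightness condition is trivial. So this partition is $s$-tight, and Lemma 6 gives $s\ge c(n+1)^{-1/\kappa}$. ∎

### B.5 Proof of Theorem 3

Appendix B.1 gives $\alpha_r(G)\ge\lambda^{-r}$ for every $\lambda>\omega$, so $\alpha_r(G)\ge\omega^{-r}$.

For the converse, suppose that some labelling has $\operatorname{err}_1(\Psi_r,U_n)=O(n^{-\alpha})$ with $\alpha>\omega^{-r}$. We show that the naive entropy is finite. We use Lemma 4 with $d=|S|$.

First, $H(\xi_q(B_r(x)))\ge\log q-\log D$. By Lemma 4, an error of at most $\varepsilon\le1$ on $U_n$ forces $\lfloor1/\varepsilon\rfloor\le Cn$. Hence $\alpha\le1$, and so $\omega>1$. Choose $\Lambda,\theta$ with
$$1\le1/\alpha<\Lambda<\theta<\omega^r .$$

Let $m_0$ be a large integer, and put $m_{i+1}=\lceil\Lambda m_i\rceil$ and $\xi^i=\xi_{2^{m_i}}$. Since $\alpha\Lambda>1$, the error at resolution $2^{m_{i+1}}$ is at most $2^{-m_i}$ for all $i$. By Lemma 4,
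$$H\big((\xi^i(\gamma x))_{\gamma\in\Gamma_r}\mid\xi^{i+1}(x)\big)\le C_1,$$
where $C_1$ is independent of $i$ and $m_0$. Here passing from the set of colours to the tuple costs at most $|\Gamma_r|\log D$ bits.

Apply this at each point $\beta x$ with $\beta\in\Gamma_{r(k-1)}$. Invariance of $\mu$ and subadditivity give
$$h(\xi^i,\Gamma_{rk})\le h(\xi^{i+1},\Gamma_{r(k-1)})+C_1|\Gamma_{r(k-1)}| .$$
Iterating, and using $h(\xi^k,\Gamma_0)=m_k$,
$$h(\xi^0,\Gamma_{rk})\le m_k+C_1\sum_{j<k}|\Gamma_{rj}|.\tag{11}$$

For fixed $m_0$ we have $m_k=O(\Lambda^k)=o(|\Gamma_{rk}|)$. The sequence $|\Gamma_{rk}|/\theta^k$ tends to infinity, so it exceeds all its earlier values for infinitely many $k$. For those $k$, the sum in (11) is at most $|\Gamma_{rk}|/(\theta-1)$. Hence
$$\inf_F\frac{h(\xi^0,F)}{|F|}\le\frac{C_1}{\theta-1}.$$

Finally, every colouring $\zeta$ satisfies $h(\zeta,F)\le h(\xi^0,F)+|F|\,H(\zeta\mid\xi^0)$. The dyadic partitions generate the $\sigma$-algebra, so $H(\zeta\mid\xi^0)\to0$ as $m_0\to\infty$. The naive entropy is therefore at most $C_1/(\theta-1)$. ∎
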